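# K-Deep Simplex Is Optimal Cubature: Sharp Integration Bounds via Local Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

K-Deep Simplex (KDS), introduced by Tasissa, Tankala, Murphy and Ba, represents data by convex combinations of learned landmarks under a locality penalty. We prove that it solves a classical problem of numerical analysis exactly. For every distribution with finite variance, in any dimension, the optimal $m$-point cubature rules for functions with $1$-Lipschitz gradient are the minimizers of KDS with penalty $\lambda=1/2$. The nodes are the atoms, the weights are the mean codes, and the worst-case error is half the training loss. No deterministic method does better, even with adaptivity and gradients.

We then evaluate this error by a coding theorem. For the standard Gaussian on $\mathbb R^d$ it is $d/(4m^{2/d}-2)$, up to a factor that tends to $1$ with $d$, uniformly in $m$. We obtain sharp asymptotics for every infinite-dimensional Gaussian measure, including $\log^2(1+\sqrt2)/(\pi^2\log m)$ for Wiener measure. For the cube, and for every law with i.i.d. coordinates of finite variance, we determine the exact exponent in the curse of dimensionality. For data on a manifold, the limiting constant depends only on the intrinsic dimension and the density.

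## 1 Introduction

Consider a data distribution $\mu$ that is to be summarized by $m$ landmarks $A=[a_1,\dots,a_m]$. K-means assigns each point $y$ to one landmark. KDS (Tasissa et al., 2023) assigns it a probability vector $x$, and minimizes the average of

$$\tfrac12\|y-Ax\|^2+\lambda\sum_{j=1}^m x_j\|y-a_j\|^2 \tag{1}$$

over both the codes and the landmarks. Its authors showed that, for a fixed dictionary and exact reconstruction, the penalty selects the Delaunay simplex containing $y$. This explains the codes. It leaves open in what sense the learned landmarks are a good summary of $\mu$, what $\lambda$ controls, and how small the loss can be with $m$ atoms.

Numerical analysis has an older standard for a good summary. One chooses nodes and weights so that $\sum_j w_jf(a_j)$ is close to $\int f\,d\mu$ for every $f$ in a smoothness class. Finding the best choice is the Kolmogorov–Nikolskii problem. It is well understood in one variable. In several variables it reduces to K-medians for Lipschitz functions. For functions with Lipschitz gradient, the usual class in smooth optimization, K-means gives upper bounds, but we know of no exact reduction in the literature.

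In this paper we show that KDS is that reduction, and we use it to compute the complexity of integration in high and infinite dimension.

### 1.1 Contributions

Let $e_m(\mu)$ be the least worst-case error with which functions with $1$-Lipschitz gradient can be integrated from $m$ evaluations. Theorem 1 identifies $e_m(\mu)$ with the optimal KDS loss and describes all optimal linear rules. They have positive weights and do not use gradients, even when gradients are available.

We then develop a rate-distortion theory for the KDS loss. Theorem 2 gives the exact exponential growth rate of the number of nodes for measures with i.i.d. coordinates. Theorem 3 treats all Gaussian measures. In particular, with an absolute constant $C$ and for all $m$ and $d$,

$$\frac{d}{4m^{2/d}-2}\le e_m\big(N(0,I_d)\big)\le\left(1+C\sqrt{\frac{\log(ed)}{d}}\right)\frac{d}{4m^{2/d}-2}. \tag{2}$$

Thus reducing the one-point error by a factor $\varepsilon$ takes about $\left(\frac{1+\varepsilon}{2\varepsilon}\right)^{d/2}$ nodes. The K-means rule needs at least $\varepsilon^{-d/2}$, which is exponentially more. Theorem 4 gives the asymptotic loss for data on a manifold.

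**Differences from the original analysis of KDS**:

1. No generative model or general position assumption is made.
2. The dictionary and the codes are optimized jointly.
3. The guarantee of Proposition 1 holds for inexact codes, such as those of an unrolled encoder.

### 1.2 Notation

The space $H$ is $\mathbb R^d$ or a separable real Hilbert space, and $\mu$ is a Borel probability measure on $H$ with finite second moment. A dictionary is an element $A\in H^m$, and $Ax=\sum_jx_ja_j$. The probability simplex is $\Delta^m$. The optimal K-means cost is $Q_m(\mu)=\inf_A\int\operatorname{dist}(y,A)^2d\mu$. Logarithms are natural, and $I(Y;U)$ is mutual information. We fix $\lambda>0$ and put

$$s=\frac{2\lambda}{1+2\lambda},\qquad t=1-s.$$

Unless stated otherwise, $C$ denotes constants depending only on $\lambda$.

## 2 Problem Setup: K-Deep Simplex as Cubature

Let $\ell(A,y,x)$ be (1) divided by $1+2\lambda$. With $z=Ax$, the bias–variance identity gives

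$$\ell(A,y,x)=\frac t2\|y-z\|^2+\frac s2\sum_jx_j\|y-a_j\|^2=\frac12\|y-z\|^2+\frac s2\sum_jx_j\|a_j-z\|^2. \tag{3}$$

The loss of a point and the optimal loss are

$$F_A(y)=\min_{x\in\Delta^m}\ell(A,y,x),\qquad K_m(\mu)=\inf_{A\in H^m}\int F_A\,d\mu.$$

A *minimizer* is a dictionary attaining $K_m(\mu)$. By (3),

$$\tfrac s2\operatorname{dist}(y,A)^2\le F_A(y)\le\tfrac12\operatorname{dist}(y,A)^2. \tag{4}$$

**Definition 1.** The class $\mathcal F_\lambda$ consists of the differentiable $f:H\to\mathbb R$ such that, for all $y,v\in H$,

$$-\lambda\|v\|^2\le f(y+v)-f(y)-\langle\nabla f(y),v\rangle\le\tfrac12\|v\|^2. \tag{5}$$

The class $\mathcal F_{1/2}$ is exactly the class of functions with $1$-Lipschitz gradient. This follows by applying Theorem 18.15 of Bauschke and Combettes (2017) to $f+\frac12\|\cdot\|^2$.

**Definition 2.** A *linear rule* has the form

$$Lf=\sum_{j=1}^m\big[w_jf(a_j)+\langle b_j,\nabla f(a_j)\rangle\big],$$

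with arbitrary $w_j\in\mathbb R$ and $a_j,b_j\in H$. Its error is $\operatorname{err}(L)=\sup_{f\in\mathcal F_\lambda}\left(\int f\,d\mu-Lf\right)$.

A *deterministic algorithm* queries $f$ and $\nabla f$ at up to $m$ adaptively chosen points of $H$ and returns any function of the answers. The number $e_m(\mu)$ is the infimum, over such algorithms, of the largest absolute error on $\mathcal F_{1/2}$.

### 2.1 KDS interpretations

Theorem 1 states that the least value of $\operatorname{err}(L)$ is $K_m(\mu)$. It can be read in several ways.

**Curvature**: For twice differentiable $f$, condition (5) says $-2\lambda I\preceq\nabla^2f\preceq I$. So $2\lambda$ is the ratio of negative to positive curvature in the functions whose mean the summary must not underestimate. At $\lambda=1/2$ the class is symmetric and the guarantee is two-sided.

**Optimal transport**: The Zolotarev distance is $\zeta_2(\mu,\nu)=\sup_{f\in\mathcal F_{1/2}}\int f\,d(\mu-\nu)$. KDS with $\lambda=1/2$ finds the nearest $m$-point measure in $\zeta_2$, as K-means does in the Wasserstein distance $W_2$.

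**K-means**: A centroid rule puts the mass of each cell of a partition at the mean of that cell. Its error is exactly half the within-cell variance: (5) gives the upper bound, and $f=\frac12\|\cdot\|^2$ attains it. The best centroid rule therefore has error $Q_m/2$. Table 1 compares this with the optimum.

*Table 1: Worst-case error for functions with $1$-Lipschitz gradient.*

| Measure and regime | Best centroid rule | Optimal rule (this paper) |
|---|---|---|
| $N(0,I_d)$, $d\to\infty$, any $m$ | $\ge d/(2m^{2/d})$ | $\sim d/(4m^{2/d}-2)$ |
| Wiener measure, $m\to\infty$ | $\sim 1/(\pi^2\log m)$ | $\sim\log^2(1+\sqrt2)/(\pi^2\log m)$ |
| Uniform on a $k$-manifold of unit volume, $m\to\infty$ and then $k\to\infty$ | $\sim\frac{k}{4\pi e}m^{-2/k}$ | $\sim\frac{k}{8\pi e}m^{-2/k}$ |

## 3 Related Works

### 3.1 Locality regularized dictionaries

Mueller et al. (2024) extend the Delaunay analysis of KDS to the penalized coding problem with a fixed dictionary. The limit $\lambda\to0$ corresponds to the dual quantization of Pagès and Wilbertz (2012). That method and ordinary quantization (Pagès, 1998) both yield second-order upper bounds for cubature. A soft clustering scheme also arises as the dual of Wasserstein-robust K-means (Malik et al., 2026).

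### 3.2 Optimal cubature and extension of smooth functions

For the univariate theory, including results on when derivative values do not help, see Zhensykbaev (1981). The reduction to quantization for Lipschitz classes appears in Sukharev (1979), Gruber (2004) and Creutzig et al. (2009). Babenko et al. (2010) study recovery of twice differentiable functions in the uniform norm from values and gradients.

Functions with Lipschitz gradient and prescribed first-order data were constructed by Wells (1973) and Le Gruyer (2009), with explicit formulas in Azagra et al. (2018). At $\lambda=1/2$, our Lemmas 1 and 2 identify $F_A$ with the largest such extension of zero data. Lemma 2 rests on a three-point inequality that also underlies the duality for $\zeta_2$ between two given measures (Bołbotowski and Bouchitté, 2024). What we add is that the weights placed on $\nabla f$ are, up to sign, the gradient of the KDS loss in the dictionary. They therefore vanish after a dictionary update.

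### 3.3 High dimension

Hinrichs et al. (2014) determine when integration of functions with Lipschitz gradient on the cube requires exponentially many nodes. Hinrichs et al. (2019) treat more general domains. Their classes also bound $f$ and $\nabla f$, which we do not, and they do not identify the exponent. The fooling function of Hinrichs et al. (2014) vanishes on the whole convex hull of the nodes, and they note the lack of one that vanishes only at the nodes. For our class, $F_A$ is such a function, and it is extremal.

For K-means, sharp asymptotics for Gaussian processes were obtained under conditions on the eigenvalues by Dereich (2003) and Luschgy and Pagès (2004). Like them, we use the rate-distortion theory of Shannon (1959). Our loss is nonlinear in the code, so a single good atom does not suffice. We select many atoms by rejection sampling, as in channel simulation (Harsha et al., 2010), and average them, as in Maurey's method (Pisier, 1981).

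## 4 Theoretical analysis

### 4.1 Sparse coding

We first show that the loss $F_A$ is itself an admissible integrand. For later use we allow offsets $h\in\mathbb R^m$, and write $\ell_h(y,x)=\ell(A,y,x)+\langle h,x\rangle$ and $F_{A,h}(y)=\min_{x\in\Delta^m}\ell_h(y,x)$.

**Lemma 1.** *The function $F_{A,h}$ belongs to $\mathcal F_\lambda$, and $\nabla F_{A,h}(y)=y-Ax$ for every minimizing code $x$. Both $F_A$ and $\nabla F_A$ vanish at every atom.*

*Proof.* Let $x$ be optimal at $y$. By the second form in (3), every code $x'$ satisfies

$$\ell_h(y+v,x')=\ell_h(y,x')+\langle y-Ax',v\rangle+\tfrac12\|v\|^2.$$

Taking $x'=x$ gives the upper bound in (5), with $y-Ax$ in place of the gradient.

By the first form in (3), $\ell_h(y,x')$ is $\frac t2\|Ax'\|^2$ plus an affine function of $x'$. Optimality of $x$ therefore gives $\ell_h(y,x')\ge F_{A,h}(y)+\frac t2\|u\|^2$, where $u=Ax'-Ax$. Hence

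$$\ell_h(y+v,x')-F_{A,h}(y)-\langle y-Ax,v\rangle\ge\tfrac t2\|u\|^2-\langle u,v\rangle+\tfrac12\|v\|^2\ge\left(\tfrac12-\tfrac1{2t}\right)\|v\|^2=-\lambda\|v\|^2.$$

Minimizing over $x'$ gives the lower bound. The two bounds imply differentiability and the gradient formula. Finally, $F_A\ge0$ and $F_A(a_j)=0$ by (4). ∎

Conversely, any code certifies an upper bound for every function in the class.

**Lemma 2.** *Let $x\in\Delta^m$ and $r_j=y-tAx-sa_j$. For every $f\in\mathcal F_\lambda$,*

$$f(y)\le\sum_jx_j\big[f(a_j)+\langle\nabla f(a_j),r_j\rangle\big]+\ell(A,y,x).$$

*Proof.* Put $z=Ax$, $S=\sum_jx_j\|a_j-z\|^2$ and $y_j=a_j+r_j=y+t(a_j-z)$. Since $\sum_jx_jy_j=y$, averaging the lower bound in (5) at $y$ gives

$$f(y)\le\sum_jx_jf(y_j)+\lambda t^2S.$$

The upper bound at $a_j$ gives $f(y_j)\le f(a_j)+\langle\nabla f(a_j),r_j\rangle+\frac12\|r_j\|^2$. Since $r_j=(y-z)-s(a_j-z)$, we have $\sum_jx_j\|r_j\|^2=\|y-z\|^2+s^2S$. As $\lambda t=s/2$, the quadratic terms add up to $\frac12\|y-z\|^2+\frac s2S=\ell(A,y,x)$. ∎

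**Remark**: At $\lambda=1/2$, apply Lemma 2 to $\pm f$ with an optimal code. The sum is then an out-of-sample extension of the first-order data at the atoms, with error at most $F_A(y)$. Lemma 1 shows that no extension has a better guarantee at any point.

### 4.2 Optimal dictionary

**Definition 3.** An *encoder* is a Borel map $x:H\to\Delta^m$. Its *mean code* is $w=\int x\,d\mu$. Put $J(A,x)=\int\ell(A,y,x(y))\,d\mu(y)$. The dictionary $A$ is *fitted* to $x$ if it minimizes $J(\cdot,x)$.

The function $J(\cdot,x)$ is a convex quadratic, and $\nabla_{a_j}\ell=-x_jr_j$ by (3). So $A$ is fitted exactly when

$$\int x_jr_j\,d\mu=0\ \text{ for all }j,\quad\text{that is,}\quad A\Big(t\!\int xx^\top d\mu+s\operatorname{diag}(w)\Big)=\int y\,x^\top d\mu. \tag{6}$$

The matrix is positive definite on the indices with $w_j>0$, so a solution exists. Up to the normalization of $\lambda$, this is the update in Theorem 4 of Tasissa et al. (2023).

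**Proposition 1.** *If $A$ is fitted to an encoder $x$ with mean code $w$, then the rule $Lf=\sum_jw_jf(a_j)$ satisfies*

$$\int F_A\,d\mu\le\operatorname{err}(L)\le J(A,x).$$

*Proof.* For the upper bound, integrate Lemma 2. The gradient terms vanish by (6). For the lower bound, take $f=F_A$ and use Lemma 1. ∎

We call an encoder *optimal* for $A$ if it attains $F_A(y)$ at every $y$. By the measurable maximum theorem, the lexicographically first and last optimal codes define such encoders.

**Lemma 3.** *A minimizer exists, and it is fitted to each of its optimal encoders. If the support of $\mu$ has at least $m$ points, then every minimizer has distinct atoms, a unique optimal code for $\mu$-almost every $y$, and a mean code with positive entries.*

*Proof.* Take a minimizing sequence $A^n$ in which each atom either converges weakly or tends to infinity in norm. Let $a_j$ be the weak limit in the first case and $0$ in the second. Fix $y$ with $\liminf F_{A^n}(y)<\infty$. Pass to a subsequence that realizes this lower limit and along which optimal codes $x^n$ converge to some $x$.

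For an escaping atom, $x^n_j\|y-a^n_j\|^2$ is bounded, so $x_j^n\to0$ and $x_j^na_j^n\to0$. Thus $A^nx^n\to Ax$ weakly. Weak lower semicontinuity of the norm gives $F_A(y)\le\liminf F_{A^n}(y)$, and $A$ is a minimizer by Fatou's lemma.

Now let $A$ be any minimizer and $x$ an optimal encoder. Then $J(A,x)=K_m\le J(A',x)$ for all $A'$, so $A$ is fitted to $x$.

Suppose the support has at least $m$ points and some optimal encoder has $w_j=0$. This can be arranged if two atoms coincide. Deleting $a_j$ leaves the integrated loss unchanged. Some point $y_0$ of the support is not among the remaining atoms. Adding $y_0$ increases the loss nowhere and, by (4), lowers it near $y_0$. This contradicts minimality, so the atoms are distinct and $w>0$.

By Lemma 1, $Ax(y)$ is the same for all optimal codes, and hence so is $r_j(y)$. Let $x,x'$ be optimal encoders. Using $x'$ on a Borel set $E$ and $x$ elsewhere gives another optimal encoder, so (6) yields $\int_E(x_j-x'_j)r_j\,d\mu=0$. Thus $(x_j-x_j')r_j=0$ almost everywhere. Two distinct codes differ in at least two indices $i,j$, and $r_i=r_j=0$ would force $a_i=a_j$. Hence $x=x'$ almost everywhere. Apply this to the first and last optimal codes. ∎

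**Theorem 1.** *Let $m\ge1$ and $\lambda>0$.*

1. *The least error of a linear rule with $m$ nodes is $K_m(\mu)$.*
2. *Suppose the support of $\mu$ has at least $m$ points. A linear rule attains this error if and only if its nodes form a KDS minimizer, its weights are the mean optimal code, and $b_1=\dots=b_m=0$.*
3. *For $\lambda=1/2$, we have $e_m(\mu)=K_m(\mu)$.*

*Proof.* A linear rule with nodes $A$ has $LF_A=0$, so $\operatorname{err}(L)\ge\int F_A\,d\mu\ge K_m$. By Lemma 3 and Proposition 1, a minimizer with its mean optimal code attains $K_m$. This proves part 1, the sufficiency in part 2, and $e_m\le K_m$ in part 3.

For the reverse inequality we use the argument of Bakhvalov (1971). Run an algorithm on $f=0$, and let $A\in H^m$ contain the queried points. The functions $F_A$ and $-F_A$ lie in $\mathcal F_{1/2}$ and produce the same answers as $0$. The algorithm errs by at least $\int F_A\,d\mu$ on one of them.

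It remains to prove necessity in part 2. Let $\operatorname{err}(L)=K_m$. By the first inequality above, its nodes $A$ form a minimizer, so they are distinct. At $y=a_j$, the derivative of $\ell$ from vertex $j$ of $\Delta^m$ toward vertex $i$ is $\frac s2\|a_i-a_j\|^2>0$. By continuity and convexity, vertex $j$ stays optimal under small changes of $y$, $A$ and $h$.

So for $a'_j=a_j+v_j$, with $v$ and $h$ small, $F_{A',h}(y)=\frac12\|y-a_j'\|^2+h_j$ near $a_j$. Testing $L$ on this function gives

$$\sum_j\Big[w_j\big(h_j+\tfrac12\|v_j\|^2\big)-\langle b_j,v_j\rangle\Big]\ge\int F_{A',h}\,d\mu-K_m. \tag{7}$$

For $h=0$ the right side is nonnegative for all small $v$. Hence every $b_j$ is zero.

Next take $v=0$ and replace $h$ by $\tau h$, with $\tau\downarrow0$. Where the optimal code $x(y)$ is unique, the optimal codes $x^\tau$ for $F_{A,\tau h}(y)$ converge to it, and

$$\langle h,x^\tau\rangle\le\frac{F_{A,\tau h}(y)-F_A(y)}{\tau}\le\langle h,x(y)\rangle.$$

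Dominated convergence in (7) gives $\langle h,w\rangle\ge\langle h,\int x\,d\mu\rangle$ for every $h$. Therefore $w=\int x\,d\mu$. ∎

**Remark**: Subtracting a known quadratic and rescaling shows that the least deterministic error on the class $\alpha I\preceq\nabla^2f\preceq\beta I$ is $\frac{\beta-\alpha}2e_m(\mu)$. The results below therefore also cover smooth convex and strongly convex functions.

### 4.3 Random dictionaries

To evaluate $K_m$, we regard a code as the law of a random atom, and replace the bound on the number of atoms by a bound on mutual information. For the standard facts on information used below, see Cover and Thomas (2006).

**Definition 4.** For square-integrable random vectors $Y,U$, put

$$c(Y,U)=\tfrac t2\,\mathbb E\big\|Y-\mathbb E[U\mid Y]\big\|^2+\tfrac s2\,\mathbb E\|Y-U\|^2.$$

The *KDS distortion-rate function* of a law $\nu$ on $\mathbb R$ is

$$D_\nu(R)=\inf\{c(Y,U):\ Y\sim\nu,\ I(Y;U)\le R\}.$$

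This is a convex program in the conditional law of one real variable given another.

**Lemma 4.** *Suppose the coordinates of $Y\sim\mu$ in an orthonormal basis are independent, with laws $\nu_i$. Then there are $R_i\ge0$ with $\sum_iR_i\le\log m$ and $K_m(\mu)\ge\sum_iD_{\nu_i}(R_i)$.*

*Proof.* Take a minimizer and an optimal encoder. Given $Y$, let $U=a_j$ with probability $x_j(Y)$. Then $c(Y,U)=K_m$ and $I(Y;U)\le\log m$. Put $R_i=I(Y_i;U_i)$. Independence and the chain rule give $\sum_iR_i\le I(Y;U)$. Jensen's inequality gives

$$\mathbb E(Y_i-\mathbb E[U_i\mid Y])^2\ge\mathbb E(Y_i-\mathbb E[U_i\mid Y_i])^2,$$

so $c(Y,U)\ge\sum_ic(Y_i,U_i)$. ∎

For the opposite direction, suppose $Y\sim\mu$ and $I(Y;U)<\infty$. Let $P_U$ be the law of $U$ and $P_y$ its conditional law given $Y=y$. The information density $\imath(y,u)=\log\frac{dP_y}{dP_U}(u)$ is integrable, with mean $I(Y;U)$.

**Lemma 5.** *Let $M,N\ge1$ be integers, $T\in\mathbb R$, and $B\subset H$ finite and nonempty. On an extension of the probability space there is an event $\Omega$ such that*

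$$\mathbb P(\Omega)\le N\left(\mathbb P\{\imath(Y,U)>T\}+\frac{e^T}M\right),$$

$$K_{MN+|B|}(\mu)\le\Big(1+\frac1{2\lambda N}\Big)c(Y,U)+\frac12\,\mathbb E\big[\operatorname{dist}(Y,B)^2\,\mathbf 1_\Omega\big].$$

*Proof.* Independently of $Y$, draw $N$ independent infinite lists of i.i.d. samples from $P_U$. Let $A$ consist of $B$ and the first $M$ entries of each list.

Given $Y=y$, put $\chi=P_y\{\imath(y,\cdot)\le T\}$ and construct $U^1,\dots,U^N$ independently, as follows.

- With probability $1-\chi$, draw $U^n$ afresh from $P_y$ conditioned on $\imath>T$.
- Otherwise scan list $n$, accept an entry $u$ with probability $e^{\imath(y,u)-T}\mathbf 1\{\imath(y,u)\le T\}$, and let $U^n$ be the first accepted entry.

Each entry is accepted with probability $\chi e^{-T}$, and the first accepted entry has law $P_y$ conditioned on $\imath\le T$. Hence, given $Y=y$, the $U^n$ are i.i.d. with law $P_y$.

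Let $\Omega$ be the event that some $U^n$ was not taken from the first $M$ entries of its list. For one list, the conditional probability of this is at most

$$1-\chi+\chi\exp(-\chi Me^{-T})\le1-\chi+e^T/M.$$

This proves the bound on $\mathbb P(\Omega)$.

On $\Omega$, use (4) with the nearest point of $B$. Outside $\Omega$, the uniform code on $U^1,\dots,U^N$ is available. Its loss is

$$\frac t2\Big\|Y-\frac1N\sum_nU^n\Big\|^2+\frac s{2N}\sum_n\|Y-U^n\|^2.$$

Over the whole probability space, this nonnegative quantity has expectation

$$c(Y,U)+\frac t{2N}\,\mathbb E\|U-\mathbb E[U\mid Y]\|^2\le\Big(1+\frac t{sN}\Big)c(Y,U),$$

and $t/s=1/(2\lambda)$. Since $A$ is independent of $Y$, we have $K_{MN+|B|}\le\mathbb E F_A(Y)$. ∎

### 4.4 Product measures

The Gaussian case is governed by the function

$$g(R)=\frac{s}{2(e^{2R}-t)}.$$

For $R>0$, minimizing a quadratic gives

$$g(R)=\min_{\alpha\in\mathbb R}\left[\frac{(1-\alpha)^2}2+\frac{s\,\alpha^2}{2(e^{2R}-1)}\right], \tag{8}$$

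and the minimizing $\alpha$ is positive.

**Lemma 6.** *Let $\nu$ have variance $V\in(0,\infty)$. Let $\Gamma\in[0,\infty]$ be its relative entropy with respect to the Gaussian of the same mean and variance. Then $D_\nu$ is convex, nonincreasing and continuous on $[0,\infty)$, with $D_\nu(0)=V/2$, and*

$$Vg(R+\Gamma)\le D_\nu(R)\le Vg(R).$$

*Proof.* We may assume $\mathbb EY=0$. Monotonicity is clear, and convexity holds because $c$ and $I$ are convex in the conditional law of $U$.

For the upper bound, take $U=0$ if $R=0$. Otherwise take

$$U=\alpha\Big(Y+\sqrt{V/(e^{2R}-1)}\;G\Big), \tag{9}$$

with $G$ an independent standard normal and $\alpha$ the minimizer in (8). Then $c(Y,U)=Vg(R)$, and $I(Y;U)\le R$ by the capacity formula for the Gaussian channel.

For the lower bound, we claim that for any pair and any $\sigma>0$,

$$\mathbb E(Y-\mathbb E[Y\mid U])^2\ge Ve^{-2\sigma}\quad\Longrightarrow\quad c(Y,U)\ge Vg(\sigma). \tag{10}$$

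This is clear if $U=0$. Otherwise write $U=\alpha Y+\xi$ with $\mathbb E[Y\xi]=0$. Since $\mathbb E[Y(Y-\mathbb E[U\mid Y])]=(1-\alpha)V$, Cauchy–Schwarz gives

$$c(Y,U)\ge\tfrac12(1-\alpha)^2V+\tfrac s2\,\mathbb E\xi^2.$$

The best multiple of $U$ predicts $Y$ with mean square error $V\,\mathbb E\xi^2/(\alpha^2V+\mathbb E\xi^2)$. The hypothesis in (10) therefore implies $\mathbb E\xi^2\ge\alpha^2V/(e^{2\sigma}-1)$, and (8) proves the claim. If $I(Y;U)\le R$, the Shannon lower bound says that this hypothesis holds for every $\sigma>R+\Gamma$.

Convexity gives continuity on $(0,\infty)$. For continuity at $0$, fix $\eta>0$ and approximate $Y$ within $\eta$ in $L^2$ by a centered function of $Y$ bounded by some $\Lambda$. If $I(Y;U)\le R$, Pinsker's inequality gives $\|\mathbb E[Y\mid U]\|_{L^2}\le\Lambda\sqrt{2R}+\eta$. So for each $\sigma>0$, the hypothesis in (10) holds once $R$ is small enough. Finally, $g(0)=1/2$. ∎

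Let $n(\varepsilon,\mu)=\min\{m:K_m(\mu)\le\varepsilon K_1(\mu)\}$, where $K_1(\mu)$ is half the total variance. At $\lambda=1/2$, this is the number of evaluations needed to reduce the one-point integration error by the factor $\varepsilon$.

**Theorem 2.** *Let $\nu$ be a law on $\mathbb R$ with variance $V\in(0,\infty)$. There are numbers $\delta_d\to0$ such that, for all $m$ and $d$,*

$$0\le\frac1dK_m(\nu^{\otimes d})-D_\nu\Big(\frac{\log m}d\Big)\le\delta_d.$$

*For every $\varepsilon\in(0,1)$, the equation $D_\nu(R_\varepsilon)=\varepsilon V/2$ has a unique solution. It is positive, and*

$$\lim_{d\to\infty}\frac1d\log n(\varepsilon,\nu^{\otimes d})=R_\varepsilon.$$

*Proof.* The lower bound follows from Lemma 4, since $D_\nu$ is convex and nonincreasing.

Fix $0<R'<R$ and a scalar pair with first marginal $\nu$, information at most $R'$ and cost $c_0$. Let $(Y,U)$ consist of $d$ independent copies, so that $c(Y,U)=dc_0$. Put $m=\lfloor e^{Rd}\rfloor$ and apply Lemma 5 with $N$ fixed and

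$$M=\lfloor(m-1)/N\rfloor,\qquad T=d(R+R')/2,\qquad B=\{\mathbb EY\}.$$

The information density is a sum of i.i.d. integrable terms, so $\mathbb P(\Omega)\to0$ as $d\to\infty$. The variables $\|Y-\mathbb EY\|^2/d$ are uniformly integrable. Hence $\limsup_d K_m/d\le(1+\frac1{2\lambda N})c_0$. Let $N\to\infty$, optimize the pair, and let $R'\uparrow R$.

We have shown that the nonincreasing functions $R\mapsto K_{\lfloor e^{Rd}\rfloor}/d$ converge pointwise to $D_\nu$, with equality at $R=0$. The limit is continuous and tends to $0$ at infinity, so the convergence is uniform. A convex function that decreases to $0$ is strictly decreasing wherever it is positive. This gives the remaining assertions. ∎

**Remark**: For the cube $[0,1]^d$ we have $e^{2\Gamma}=\pi e/6$. At $\lambda=1/2$, Lemma 6 gives the explicit bounds

$$\frac6{\pi e}\cdot\frac{1+\varepsilon}{2\varepsilon}\le e^{2R_\varepsilon}\le\frac{1+\varepsilon}{2\varepsilon}.$$

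### 4.5 Gaussian measures

Let $\mu$ be a Gaussian measure on $H$, not a point mass, with positive covariance eigenvalues $v_1\ge v_2\ge\cdots$. Its effective rank is $\kappa_0=\sum_iv_i/v_1$. Put

$$W(R)=\inf\Big\{\sum_iv_i\,g(R_i):\ R_i\ge0,\ \sum_iR_i\le R\Big\},\qquad\omega(\kappa)=\sqrt{\frac{\log(e\kappa)}\kappa}.$$

The function $\omega$ decreases on $[1,\infty)$.

The infimum is found by a variant of reverse water-filling. The function $g$ is strictly convex, with

$$-g'(R)=\frac{se^{2R}}{(e^{2R}-t)^2},\qquad -g'(0)=\frac1s,\qquad -g'\le\frac2s\,g.$$

For $0<\theta\le v_1/s$, let $R_i(\theta)$ minimize $v_ig(\sigma)+\theta\sigma$ over $\sigma\ge0$. Call $i$ *active* if $v_i>s\theta$. Then $-v_ig'(R_i)=\theta$ for active $i$, and $R_i=0$ otherwise. Put

$$R(\theta)=\sum_iR_i(\theta),\qquad\kappa(\theta)=\sum_i\min\Big\{1,\frac{v_i}{s\theta}\Big\}.$$

Both are continuous. As $\theta$ decreases from $v_1/s$ to $0$, $R(\theta)$ increases strictly from $0$ to $\infty$, and $\kappa(\theta)$ increases from $\kappa_0$ to the number of positive eigenvalues. At most $\kappa(\theta)$ indices are active.

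Summing the optimality inequalities for the $R_i(\theta)$ gives

$$W(R(\theta))=\sum_iv_ig(R_i(\theta)),\qquad W(R')\ge W(R(\theta))-\theta\big(R'-R(\theta)\big)\quad(R'\ge0). \tag{11}$$

An active term in this sum is at least $s\theta/2$, and an inactive term equals $v_i/2$. Hence

$$W(R(\theta))\ge\tfrac12s\theta\,\kappa(\theta). \tag{12}$$

**Theorem 3.** *For every such Gaussian measure and every $m\ge1$,*

$$W(\log m)\le K_m(\mu)\le\big(1+C\omega(\kappa_0)\big)W(\log m).$$

*If infinitely many eigenvalues are positive, then $K_m(\mu)/W(\log m)\to1$ as $m\to\infty$.*

*Proof.* Center $\mu$ and work in an eigenbasis. The lower bound follows from Lemmas 4 and 6, with $\Gamma=0$. For the upper bound, fix $\theta$ and omit it from $R_i$, $R$ and $\kappa$.

*Step 1: a fallback grid.* For every $n\ge1$ there is an $n$-point subset of $\mathbb R$ whose distance from a standard normal variable has $L^4$ norm at most $C/n$ (Graf and Luschgy, 2000, Theorem 6.2). Use a scaled copy with $\lfloor e^{R_i}\rfloor$ points in each active coordinate, and $\{0\}$ in the others. The product $B$ has at most $e^R$ points. By Minkowski's inequality and $g(\sigma)\ge\frac s2e^{-2\sigma}$,

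$$\big\|\operatorname{dist}(Y,B)^2\big\|_{L^2}\le C\sum_iv_ie^{-2R_i}\le CW(R). \tag{13}$$

In particular, choosing $R=\log m$ and using (4),

$$K_m\le CW(\log m)\quad\text{for all }m. \tag{14}$$

*Step 2: the random atoms.* Define $U_i$ by (9), with rate $R_i$ and independent noise $G_i$, for active $i$. Set $U_i=0$ otherwise. Then $c(Y,U)=W(R)$. If $\tilde U_i$ denotes $U_i$ scaled to unit variance, then

$$\imath(Y,U)=R+\frac12\sum_{i\text{ active}}(\tilde U_i-G_i)(\tilde U_i+G_i).$$

The two factors are independent centered normals with variances $2(1\mp e^{-R_i})$. So for $\tau^2\le1/2$,

$$\mathbb Ee^{\tau(\imath-R)}=\prod_{i\text{ active}}\big(1-\tau^2(1-e^{-2R_i})\big)^{-1/2}\le e^{\kappa\tau^2}.$$

Take $\tau=\sqrt{(\log\kappa)/\kappa}$ and $T=R+3\sqrt{\kappa\log\kappa}$. Markov's inequality gives $\mathbb P\{\imath>T\}\le\kappa^{-2}$.

Apply Lemma 5 with $N=\lceil\kappa\rceil$ and $M=\lceil\kappa^2e^T\rceil$. Then $\mathbb P(\Omega)\le4/\kappa$ and $MN+|B|\le5\kappa^3e^T$. Put $\psi(\kappa)=3\sqrt{\kappa\log\kappa}+\log(5\kappa^3)$. By (13) and Cauchy–Schwarz,

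$$K_m\le(1+C\kappa^{-1/2})\,W(R) \tag{15}$$

whenever $\log m\ge R+\psi(\kappa)$.

*Step 3: the choice of $\theta$.* If $\log m\ge\psi(\kappa_0)$, choose $\theta$ by continuity so that $R+\psi(\kappa)=\log m$. Otherwise choose $\theta=v_1/s$, so that $R=0$ and $K_m\le K_1=W(0)$. In both cases (15) holds and $\log m-R\le\psi(\kappa)$. By (11) and (12),

$$W(\log m)\ge\Big(1-\frac{2\psi(\kappa)}{s\kappa}\Big)W(R)\ge\big(1-C\omega(\kappa)\big)W(R).$$

Combine this with (15) when the last factor $1-C\omega(\kappa)$ is at least $1/2$, and use (14) otherwise. In both cases,

$$K_m\le(1+C\omega(\kappa))\,W(\log m).$$

Since $\kappa\ge\kappa_0$, the first assertion follows. As $m\to\infty$ we have $\theta\to0$. With infinitely many positive eigenvalues this forces $\kappa\to\infty$, which proves the second. ∎

For $N(0,I_d)$, convexity gives $W(R)=d\,g(R/d)$. Theorems 1 and 3 then yield (2). Solving (2) for $m$ gives, at $\lambda=1/2$ and for all $\varepsilon\in(0,1)$,

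$$\Big(\frac{1+\varepsilon}{2\varepsilon}\Big)^{d/2}\le n\big(\varepsilon,N(0,I_d)\big)\le e^{C\sqrt{d\log(ed)}}\Big(\frac{1+\varepsilon}{2\varepsilon}\Big)^{d/2}.$$

**Corollary 1.** *For Wiener measure on $L^2[0,1]$,*

$$e_m\sim\frac{\log^2(1+\sqrt2)}{\pi^2\log m}\qquad(m\to\infty).$$

*Proof.* Here $v_i=\pi^{-2}(i-\frac12)^{-2}$. Thus $R_i(\theta)>\sigma$ exactly when $i-\frac12<\pi^{-1}\sqrt{-g'(\sigma)/\theta}$. The number of $i\ge1$ with $i-\frac12<u$ is at most $2u$ and is asymptotic to $u$. Writing $R(\theta)=\int_0^\infty\#\{i:R_i>\sigma\}\,d\sigma$, dominated convergence gives, as $\theta\to0$,

$$\sqrt\theta\,R(\theta)\to\beta:=\frac1\pi\int_0^\infty\sqrt{-g'(\sigma)}\,d\sigma=\frac{\sqrt s}\pi\int_1^\infty\frac{du}{u^2-t}=\frac1\pi\sqrt{\frac st}\operatorname{artanh}\sqrt t.$$

By (11), $-\theta$ is a subgradient of the convex function $W$ at $R(\theta)$. Also $W(\infty)=0$. Integrating $\theta\sim\beta^2/R^2$ gives $W(R)\sim\beta^2/R$. For $s=t=1/2$ we have $\beta=\pi^{-1}\log(1+\sqrt2)$. Apply Theorems 1 and 3. ∎

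**Remark**: For Wiener measure, $Q_m\sim2/(\pi^2\log m)$ (Luschgy and Pagès, 2004). Since $\log^2(1+\sqrt2)<0.777$, for large $m$ KDS matches the best $m$-point centroid rule with at most $m^{0.777}$ nodes.

### 4.6 Data on a manifold

We finally return to the setting for which KDS was designed. The proof follows the usual route to Zador's theorem (Graf and Luschgy, 2000), with two extra estimates for convex codes. Theorems 2 and 3 then locate the constant.

**Theorem 4.** *Let $\mu$ have compact support in a $k$-dimensional $C^1$ submanifold $\mathcal M\subset\mathbb R^d$, with density $\rho$ with respect to its volume. Put $p=k/(k+2)$. Then*

$$\lim_{m\to\infty}m^{2/k}K_m(\mu)=q_k\Big(\int_{\mathcal M}\rho^p\Big)^{1/p},$$

*where $q_k$ depends only on $k$ and $\lambda$, and*

$$\frac{sk}{4\pi e}\le q_k\le\big(1+C\omega(k)\big)\frac{sk}{4\pi e}.$$

*Proof.* We use $K_m$ for finite measures as well. Merging dictionaries gives

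$$K_{m+m'}(\nu+\nu')\le K_m(\nu)+K_{m'}(\nu'). \tag{16}$$

*Step 1: cubes.* For Lebesgue measure on $[0,1]^k$, tiling and (16) give $K_{n^km}\le n^{-2}K_m$. Since $K_m$ is nonincreasing, $m^{2/k}K_m$ converges to its infimum, which we call $q_k$. For a constant density $\rho_i$ on a cube $E_i$, scaling turns both the limit and the infimum into $q_k\rho_i|E_i|^{1/p}$.

*Step 2: patches.* An $\eta$-*patch* is the image of such a cube measure, lying in a $k$-plane, under $u\mapsto(u,\phi(u))$. Here $\phi$ is $\eta$-Lipschitz with values in the orthogonal complement. The loss (3) is the sum of its tangential and normal parts, so lifting the measure cannot decrease $K_m$.

Conversely, extend $\phi$ to the plane by Kirszbraun's theorem and lift the atoms. The normal part of the loss is at most $\frac{\eta^2}2\sum_jx_j\|u-a_j\|^2$, which is at most $\eta^2/s$ times the tangential part. So lifting multiplies $K_m$ by at most $1+\eta^2/s$.

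*Step 3: disjoint patches.* Let $x$ be optimal at $y$, and put $\delta=\operatorname{dist}(y,A)$. By (3) and (4), $\|y-Ax\|\le\delta$. If $x_j>0$, moving weight from $a_j$ to the nearest atom cannot lower the loss. Therefore

$$\tfrac s2\big(\|y-a_j\|^2-\delta^2\big)\le t\delta\big(\|y-a_j\|+\delta\big),$$

and so $\|y-a_j\|\le(1+1/\lambda)\delta$.

Let $\nu=\sum_i\nu_i$ be a finite sum of $\eta$-patches with disjoint supports. Balls of a fixed radius centered on its support have mass bounded below. Since $K_m(\nu)\to0$, (4) shows that for minimizers $\delta\to0$ uniformly on the support. Hence for large $m$ no atom serves two patches, and $K_m(\nu)\ge\sum_iK_{m_i}(\nu_i)$ for some $m_i$ with $\sum_im_i\le m$.

Put $\Phi=q_k\left(\sum_i\rho_i^p|E_i|\right)^{1/p}$. Steps 1 and 2 and Hölder's inequality give $\liminf m^{2/k}K_m(\nu)\ge\Phi$. Allocating atoms in proportion to $\rho_i^p|E_i|$ in (16) gives $\limsup m^{2/k}K_m(\nu)\le(1+\eta^2/s)\Phi$.

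*Step 4: approximation.* Fix a compact neighborhood $\mathcal M_0$ of the support of $\mu$ in $\mathcal M$. Using $\eta$-Lipschitz graph charts and step functions on disjoint closed cubes, choose $\nu$ as in Step 3, supported in $\mathcal M_0$, with $|\mu-\nu|(\mathcal M_0)\le\eta$. The Jacobians lie between $1$ and $(1+\eta^2)^{k/2}$, so $\sum_i\rho_i^p|E_i|\to\int\rho^p$ as $\eta\to0$.

The set $\mathcal M_0$ is covered by $m'$ balls of radius $O(m'^{-1/k})$. Since $\mu\le\nu+|\mu-\nu|$, (4) and (16) give

$$K_{m+m'}(\mu)\le K_m(\nu)+C_{\mathcal M_0}\,\eta\,m'^{-2/k}.$$

The same holds with $\mu$ and $\nu$ exchanged. Take $m'=\lceil\tau m\rceil$ and let $m\to\infty$, then $\eta\to0$, then $\tau\to0$. This proves the limit formula.

*Step 5: the constant.* For the unit cube, Theorem 2 and Lemma 6 give $K_m\ge\frac{sk}{4\pi e}m^{-2/k}$. For the standard Gaussian density on $\mathbb R^k$,

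$$\Big(\int\rho^p\Big)^{1/p}=2\pi(1+2/k)^{(k+2)/2}\ge2\pi e.$$

Applying the limit formula to its restrictions to large balls, and then Theorem 3, we obtain

$$2\pi e\,q_k\le\liminf_m m^{2/k}K_m\big(N(0,I_k)\big)\le\big(1+C\omega(k)\big)\frac{sk}2.\qquad∎$$

## 5 Dictionary learning algorithm

Proposition 1 turns the alternating scheme for KDS into a method for building cubature rules with a certified error.

**Algorithm 1.** Start from any dictionary, and repeat steps 1 and 2 at least once.

1. **Sparse coding**: compute an encoder $x$, exactly or approximately.
2. **Dictionary learning**: solve the linear system (6) for $A$.
3. **Output**: the nodes $A$, the weights $\int x\,d\mu$, and the error bound $J(A,x)$.

The bound is valid whenever the last step is an exact solution of (6). It requires neither convergence nor accurate codes. For an empirical measure, the integrals are finite sums and the guarantee concerns averages over the data set.

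With exact coding the bound never increases, and at a fixed point it equals the true worst-case error. Starting from the encoder of a K-means partition, the first bound is the error of its centroid rule, so later rules are never worse. Starting from the random dictionary of Lemma 5, a single round with exact coding attains the bound of that lemma in expectation.

## 6 Conclusion

We showed that the KDS objective is the worst-case error of cubature for functions with bounded curvature, and that its minimizers are exactly the optimal rules. This gives the learned landmarks a meaning for an arbitrary distribution. It also turns lower bounds for integration into a coding problem, which we solved for i.i.d. coordinates and for Gaussian measures.

The results concern deterministic algorithms and integrands defined on the whole space, with nodes allowed outside the support of $\mu$. The lower bounds persist when nodes or integrands are confined to a domain, but we do not claim that they remain sharp. The efficient computation of global minimizers and the sharp constants for randomized algorithms are left open.
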